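\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\ntsc}{\textbf{NTSC}\xspace}
\newcommand{\wntsc}{\textbf{weak-NTSC}\xspace}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tot}{\operatorname{sum}}
\newcommand{\ic}{\mathbin{\square}}

\title{Lower bounds for finding $k$ from $k$-means costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Elbow rules choose the number of clusters from the cost curve $\Delta_1,\Delta_2,\ldots$, where $\Delta_j$ is the optimal $j$-means cost. Bhattacharyya, Kannan and Kumar showed that the data determine $k$ when the clusters are separated and have no tight sub-cluster (\ntsc), and that one particular elbow rule fails. This raises two questions: (i) Can some better rule recover $k$ from the curve under their assumptions? (ii) How much separation does the best rule need?

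Under weak separation, the answer to (i) is no. For every $K$ and every amount of separation, we construct \ntsc data sets on the line with $2,3,\ldots,K$ clusters and exactly the same curve. Under strong separation and \wntsc, with cluster weights at least $w_0\le 1/(2k)$ and unrestricted dimension, the answer to (ii) is $\Theta(\sqrt{k^3/w_0})$ standard deviations. Below this threshold, one cluster and $k$ clusters can share both their curve and their covariance matrix. Above it, an explicit rule finds $k$ without knowing $w_0$. Under strong separation and \ntsc, the threshold is $k/\sqrt{w_0}$ up to a power of $\log k$. This last lower bound is for large $k$ and for rules that tolerate some additive error, however small. Our results concern the information in the curve, and not the time needed to compute it.

\section{Introduction}

A standard way to choose $k$ is to plot the $j$-means cost against $j$ and look for a bend. Many formulas for locating the bend have been proposed. Bhattacharyya, Kannan and Kumar~\cite{BKK20} showed that maximizing $\Delta_{j-1}/\Delta_j$ fails on well separated Gaussians, and that approximate costs can conceal half of the clusters. Their algorithms for finding $k$ work with the points themselves. Their examples do not tell us whether the fault lies in the formula or in the curve. We therefore study all rules at once. A \emph{curve rule} is an arbitrary, possibly randomized, function of $n$, $d$ and $\Delta_1,\ldots,\Delta_n$.

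We use the model of~\cite{BKK20}. The data are $n$ points in $\R^d$, with an unknown Ground Truth (GT) partition $C_1,\ldots,C_k$ into clusters of at least $w_0n$ points each. Let $\mu(S)$ be the mean of a set $S$, let $\sigma(S)$ be its largest directional standard deviation, and let $\sigma_0=\max_i\sigma(C_i)$. The GT has \emph{weak separation} $\gamma$ if any two means $\mu(C_i),\mu(C_l)$ are at least $\gamma(\sigma(C_i)+\sigma(C_l))$ apart. It has \emph{strong separation} $\gamma$ if they are at least $\gamma\sigma_0$ apart. A cluster $C$ satisfies \wntsc if its large subsets $T$ have $\sigma(T)=\Omega(\sigma(C)|T|/|C|)$. It satisfies \ntsc if this holds in every one-dimensional projection. Section~\ref{sec:prel} gives the constants.

For $\gamma$ of order $w_0^{-11}$, it is shown in~\cite{BKK20} that weak separation and \wntsc determine $k$: it is the fewest parts in a partition satisfying \wntsc. Our first theorem says that no curve rule achieves this, at any separation.

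\begin{theorem}\label{thm:weak}
Let $K\ge3$, $\gamma\ge1$ and $w_0=1/(2K^2)$. For infinitely many $n$, there are sets $P_2,\ldots,P_K$ of $n$ points on the line with the following properties. Each $P_k$ has a GT with $k$ clusters of weight at least $w_0$, satisfying \ntsc and weak separation $\gamma$. Moreover,
$$\Delta_j(P_2)=\Delta_j(P_3)=\cdots=\Delta_j(P_K)\quad\text{for every }j.$$
\end{theorem}

\subsection{Our Contributions}
\begin{itemize}
\item Weak separation: with enough separation and \wntsc, the curve reveals whether $k=1$ (Corollary~\ref{cor:one}). In the worst case it cannot distinguish among $k=2,\ldots,K$ (Theorem~\ref{thm:weak}).
\item Strong separation and \wntsc: for $w_0\le1/(2k)$ and unrestricted dimension, the best curve rule needs separation $\Theta(\sqrt{k^3/w_0})$ (Theorems~\ref{thm:haar} and~\ref{thm:rule}). As a function of $w_0$ alone, the optimal exponent is $2$.
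\item Strong separation and \ntsc: for rules that tolerate a small additive error, the optimal exponent is $3/2$ (Theorems~\ref{thm:ntsc} and~\ref{thm:rule}).
\item Approximate costs: under \wntsc and in large dimension, relative error $\eps\le1/2$ moves the threshold to $\Theta(\sqrt{k^2(k+\eps d)/w_0})$.
\end{itemize}

\subsection{Statement of results and Our Techniques}

For Theorem~\ref{thm:weak}, we view a curve on the line as the multiset of its drops $\delta_j=\Delta_j-\Delta_{j+1}$. A close pair of points contributes one drop of any size we like. A wide cluster made of such pairs can thus supply all the drops that the other clusters lack.

Strong separation rules out this difference in scales. We exploit a different weakness of the curve: it cannot tell a light, distant group from a heavy, nearby one.

\begin{theorem}\label{thm:haar}
Let $k\ge2$, $0<w_0\le1/(2k)$ and $0\le\eps\le1/2$. Let $d$ be sufficiently large in terms of $w_0$, and let $n=4d$. There are $n$-point data sets $X,Y$ in $\R^d$ such that:
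\begin{enumerate}
\item[(a)] $X$ is a single cluster satisfying \wntsc.
\item[(b)] $Y$ has a GT with $k$ clusters of weight at least $w_0$, satisfying \wntsc and strong separation $\sqrt{k^2(k+\eps d)/(12w_0)}$.
\item[(c)] $\Delta_j(Y)\le\Delta_j(X)\le(1+\eps)\Delta_j(Y)$ for every $j$.
\end{enumerate}
For $\eps=0$, the two sets also have the same mean and covariance matrix.
\end{theorem}

These sets violate \ntsc, and we cannot compute the curves of the \ntsc sets that replace them. Instead we edit the curves. Moving a tiny amount of mass far away inserts a prescribed drop, and inserting the right drops makes any curve convex. Two convex curves can then be matched drop by drop.

\begin{theorem}\label{thm:ntsc}
There are absolute constants $c,k_0>0$ such that the following holds. Let $k\ge k_0$, $0<w_0\le1/(2k)$ and $\eta>0$. For all large $n$, there are $n$-point data sets $X,Y$ in $\R^{2k-1}$ such that:
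\begin{enumerate}
\item[(a)] $X$ is a single cluster satisfying \ntsc.
\item[(b)] $Y$ has a GT with $k$ clusters of weight at least $w_0$, satisfying \ntsc and strong separation $ck/(\sqrt{w_0}\log^{5/2}k)$.
\item[(c)] $|\Delta_j(X)-\Delta_j(Y)|\le\eta n\sigma_0^2$ for every $j$, with $\sigma_0$ taken from either GT.
\end{enumerate}
\end{theorem}

We do not know whether $\eta=0$ is possible here. Both lower bounds apply even if the rule is told $w_0$. In both, the definition of~\cite{BKK20} correctly gives $1$ on $X$ and $k$ on $Y$ (Claim~\ref{cl:honest}).

One rule matches both bounds. It compares the gain from the $j$th center with the gain from the next $j$ centers. It may be given intervals in place of exact costs.

\begin{theorem}\label{thm:rule}
Let $b=2$ if the GT satisfies \wntsc, or $b=1$ if it satisfies \ntsc. Let $0\le\eps\le1/2$ and $n\ge100/w_0^5$, and suppose the GT has strong separation $\gamma$ with
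$$\gamma^2\ge10^9\,k^b(k+\eps d)/w_0.$$
Given $n$, $b$ and numbers $L_j\le\Delta_j\le U_j$ with $U_j-L_j\le kn\sigma_0^2+\eps\Delta_j$, the rule in Figure~\ref{fig:rule} outputs $k$.
\end{theorem}

For $\eps=0$ the required separation does not depend on $d$. The difficulty is that clusters may have heavy tails, so a large $\sigma(S)$ need not mean that splitting $S$ saves much. Grothendieck's inequality shows that if splitting $S$ saves little, then half of $S$ is tight. This is what \wntsc forbids.

\subsection{Related Work}

The criteria of Hartigan, Cali\'nski--Harabasz, Krzanowski--Lai and Sugar--James are all curve rules. Schubert~\cite{Sch} surveys them, and shows experimentally that very different data can give similar plots. On the line, the Gap Statistic~\cite{TWH} with a uniform reference is also a curve rule, since the range of the data shifts all gaps equally. Comparing successive differences, as our rule does, is an old idea~\cite{KL88}; see~\cite{PR26} for a recent significance test. Ratios of consecutive costs are used in~\cite{ORSS} to define clusterability and in~\cite{CKM} to define $k$. We know of no earlier separation threshold for the class of all curve rules.

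The closest work is~\cite{BKK20} and its conference version~\cite{BKK22}. The former finds $k$ in polynomial time at strong separation of order $w_0^{-11}$, assuming \ntsc, or assuming \wntsc with $w_0$ known. Diakonikolas, Kane, Lee and Pittas~\cite{DKLP} reach weak separation $O(w_0^{-1/2})$, given $w_0$ and a quantitatively stronger sub-cluster condition. They also show that some strengthening is needed at that separation. All these algorithms see the points. Our lower bounds hold at larger separations because our rules see only the curve.

We use several known tools: the spectral lower bound on $k$-means cost~\cite{DFKVV}, unbalanced Haar vectors~\cite{GS}, convexity of the curve on the line~\cite{Wu,AST}, and subset selection by Grothendieck factorization, for which see~\cite{Tropp}. Lemma~\ref{lem:convexify} is in the spirit of the Shapley--Folkman lemma.

\subsection{Preliminaries}\label{sec:prel}

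Data sets are multisets. Let $\cost(S)=\sum_{x\in S}|x-\mu(S)|^2$, and let $\Delta_j(S)$ be the least total cost of a partition of $S$ into at most $j$ parts. Merging disjoint sets $A,B$ raises the cost by
\begin{equation}\label{eq:ward}
\frac{|A||B|}{|A|+|B|}\,|\mu(A)-\mu(B)|^2.
\end{equation}
Let $Q_v(S)=\sum_{x\in S}(v\cdot(x-\mu(S)))^2$. This can only grow when points are added to $S$. Let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be the eigenvalues of this quadratic form, padded with zeros. We write $\lambda(S)=\lambda_1(S)=|S|\sigma(S)^2$. In this notation, the conditions of~\cite{BKK20} are as follows.

\medskip\noindent
{\bf Minimum Cluster Weight Condition:} $|C_i|\ge w_0n$ for all $i$, and $n\ge100/w_0^5$.

\medskip\noindent
{\bf Separation Condition:} The means are distinct, and are weakly or strongly separated as above.

\medskip\noindent
{\bf No Tight Sub-cluster Conditions:} Put $s_0=\sqrt n\log n/100$. For each cluster $C$ and each $T\subseteq C$ with $|T|\ge s_0$,
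$$\text{\ntsc: }\ Q_v(T)\ge\frac{|T|^3}{125|C|^3}Q_v(C)\ \text{ for all }v;\qquad
\text{\wntsc: }\ \lambda(T)\ge\frac{|T|^3}{125|C|^3}\lambda(C).$$

Put $J=(n/100)^{1/5}$, so that $k\le1/w_0\le J$. Since $\log n\le6n^{1/10}$,
\begin{equation}\label{eq:size}
w_0n/j\ge n/J^2\ge100s_0\qquad\text{for all }j\le J.
\end{equation}
Let $g(S)=\Delta_1(S)-\Delta_2(S)$ be the gain from splitting $S$. The next three claims are proved in the appendix.

\begin{claim}\label{cl:line}
For data on the line, $\delta_1\ge\delta_2\ge\cdots$.
\end{claim}

\begin{claim}\label{cl:gain}
(a) If $U\subseteq S$, then $g(U)\le2g(S)$. (b) Every $U$ has a subset $T$ with $|T|\ge|U|/2$ and $\lambda(T)\le\pi g(U)$.
\end{claim}

\begin{claim}\label{cl:honest}
Suppose the GT satisfies \wntsc, and $k-1$ of its clusters each consist of copies of one point that occurs in no other cluster. Then $k$ is the fewest parts in a partition satisfying \wntsc.
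\end{claim}

Sections~\ref{sec:weak}, \ref{sec:haar} and~\ref{sec:ntsc} prove the three lower bounds. Section~\ref{sec:rule} analyses the rule.

\section{Identical Curves under Weak Separation}\label{sec:weak}

Here we prove Theorem~\ref{thm:weak}. Let $m$ be a large multiple of $K!$. For $2\le k\le K$, let $G_k$ consist of $k-1$ arithmetic progressions with step $1$ and $m/(k-1)$ points each. Place consecutive means $2\gamma m$ apart, with $\mu(G_k)=0$. Let $I_k$ be the multiset of the $m-1$ drops of $G_k$. Let $I$ be the union of $I_2,\ldots,I_K$. Throughout, unions of multisets add multiplicities.

Put $N=(K-2)(m-1)$. For each $k$, list $I\setminus I_k$ as $t_1,\ldots,t_N$. For a large $R$, define
$$B_k=\{iR\pm\sqrt{t_i/2}:1\le i\le N\},\qquad P_k=(G_k-2\gamma NR)\cup B_k.$$
The GT consists of $B_k$ and the $k-1$ progressions.

\begin{lemma}
For large $m$ and then large $R$, this GT satisfies the conditions of Theorem~\ref{thm:weak}.
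\end{lemma}
\begin{proof}
We have $n=m+2N\le2Km$, and each cluster has at least $m/K$ points. Each progression has $\sigma\le m$, and $\sigma(B_k)\le NR$. This gives weak separation $\gamma$.

Any $u\ge2$ reals with gaps at least $a$ have $\lambda\ge a^2u(u^2-1)/12\ge a^2u^3/16$, with equality in the first step for a progression. This gives \ntsc for the progressions. A subset $T\subseteq B_k$ with $|T|\ge3$ contains at least $|T|/2$ points with gaps at least $R/2$. Hence $\lambda(T)\ge R^2|T|^3/512$, while $\lambda(B_k)\le R^2|B_k|^3/48$.
\end{proof}

\begin{lemma}
For large $R$, no $\Delta_j(P_k)$ depends on $k$.
\end{lemma}
\begin{proof}
Call the copy of $G_k$ and the $N$ pairs \emph{groups}. The $i$th pair has cost $t_i$, so the costs of the groups add up to $\tot(I)$. Collapse each group to its mean and divide by $R$. The resulting multiset $P^*$ depends on neither $k$ nor $R$.

Suppose $j\le N+1$. We claim that every optimal partition of $P^*$ keeps equal points together. This is clear if the optimum is $0$. Otherwise the parts have distinct means, or we could merge two of them and split a non-constant part. A point with copies in two parts is equidistant from their means, so it equals neither. Moving one copy and recentering then lowers the cost, which proves the claim.

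As $R\to\infty$, the cost of each partition of $P_k$, divided by $R^2$, tends to its cost on $P^*$. There are finitely many partitions. So for large $R$, no optimal partition of $P_k$ cuts a group, and $\Delta_j(P_k)=R^2\Delta_j(P^*)+\tot(I)$.

Suppose $j>N+1$. Then $\Delta_j(P_k)\le\tot(I)$, so for large $R$ no optimal part meets two groups. By Claim~\ref{cl:line}, the extra parts are best allotted greedily. Thus $\Delta_j(P_k)$ is $\tot(I)$ minus the $j-N-1$ largest elements of $I$.
\end{proof}

\section{Lower Bound with \wntsc}\label{sec:haar}

Here we prove Theorem~\ref{thm:haar}. Start with $[N]$ as one block and perform $d$ splits, each cutting a current block in two. Suppose the $m$th split creates blocks $B',B''$. Let $h_m\in\R^N$ be a unit vector with sum zero that is constant on $B'$, constant on $B''$, and zero elsewhere. Its values on these two blocks differ by
\begin{equation}\label{eq:jump}
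\sqrt{1/|B'|+1/|B''|}.
\end{equation}
The $h_m$ are orthonormal. Given $a_1\ge\cdots\ge a_d>0$, the \emph{Haar set} consists of the points
$$x_i=(\sqrt{a_1}\,h_1(i),\ldots,\sqrt{a_d}\,h_d(i)),\qquad i\in[N].$$

\begin{lemma}\label{lem:haar}
For any choice of splits, the Haar set has mean $0$, covariance $\mathrm{diag}(a_1,\ldots,a_d)/N$, and $\Delta_j=\sum_{m\ge j}a_m$.
\end{lemma}
\begin{proof}
The mean and covariance are immediate. Any $j$ centers lie in an affine subspace of dimension $j-1$, so $\Delta_j\ge\sum_{m\ge j}\lambda_m=\sum_{m\ge j}a_m$. The partition after $j-1$ splits attains this bound. On each of its blocks, the coordinates $m<j$ are constant and the others have mean zero.
\end{proof}

Call the splits \emph{balanced} if they halve blocks as evenly as possible, in breadth-first order. Then for $2^l\le m<2^{l+1}$, split $m$ cuts a block of depth $l$, whose size is $\lfloor N/2^l\rfloor$ or $\lceil N/2^l\rceil$.

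\begin{lemma}\label{lem:balanced}
Let $N\ge2d$, and let $C$ be a Haar set with balanced splits and $a_m\ge a_1/m^3$ for all $m$. Every $T\subseteq C$ with $t=|T|\ge4N/d$ satisfies $\lambda(T)\ge(t/N)^3\lambda(C)/80$.
\end{lemma}
\begin{proof}
Note that $t\ge8$ and $\lambda(C)=a_1$. Let $r$ be least with $N/2^r\le t/2$. Then $2^r<4N/t\le d$, so all blocks of depth less than $r$ get split. Walk from the root to depth $r$, always entering a child that holds at least as many points of $T$ as its sibling.

At depth $l<r$, the current block $B$ has $|B|\le\frac54N/2^l$. Suppose it is cut by split $m$, and we leave behind $u$ points of $T$. By \eqref{eq:ward} and \eqref{eq:jump}, coordinate $m$ shows that $\lambda(T)\ge(u/2)\cdot4a_m/|B|$. Since $a_m\ge a_1/8^{l+1}$, we get $u\le5\cdot4^lN\lambda(T)/a_1$.

The final block has at most $t/2+1\le2t/3$ points. Summing over $l<r$ gives
$$\frac t3\le\frac53\cdot\frac{4^rN\lambda(T)}{a_1}\le\frac{80}3\cdot\frac{N^3\lambda(T)}{t^2a_1}.\qedhere$$
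\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
Both $X$ and $Y$ are Haar sets on $n=4d$ points, with $a_1=\cdots=a_{k-1}=1$. For $X$ the splits are balanced. For $Y$, each of the first $k-1$ splits peels off a block of $\lceil w_0n\rceil$ points. The other splits are balanced splits of the remaining block $H$, which has $|H|\ge n/2$. The GT of $Y$ consists of $H$ and the peeled blocks. Each peeled block is one repeated point.

For $m\ge k$ we choose the coefficients as follows.
\begin{itemize}
\item If $\eps d<2k$, take $a_m=m^{-3}$ in both sets.
\item If $\eps d\ge2k$, put $\beta=2/(\eps dk^2)\le k^{-3}$. Take $a_m=\max(\beta,m^{-3})$ in $X$, and $a_m=\beta$ in $Y$.
\end{itemize}

Lemma~\ref{lem:balanced} applies to $X$. It also applies to $H$ with its $d-k+1\ge d/2$ non-constant coordinates, because $k-1+m\le km$. In both cases it covers all subsets of size at least $32$. So \wntsc holds for large $d$.

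By \eqref{eq:jump}, any two means of $Y$ are at squared distance at least $1/(2w_0n)$. Also $\sigma_0^2=a_k/|H|\le2a_k/n$. The squared separation is therefore at least $1/(4w_0a_k)$. This equals $k^3/(4w_0)$ in the first case and $\eps dk^2/(8w_0)$ in the second. In each case it is at least $k^2(k+\eps d)/(12w_0)$.

In the first case, Lemma~\ref{lem:haar} gives equal curves, means and covariances. In the second case, the curves agree for $j>d/2$, since $m^{-3}\le\beta$ for $m>d/2$. For $j\le d/2$,
$$0\le\Delta_j(X)-\Delta_j(Y)\le\sum_{m\ge k}m^{-3}\le k^{-2}=\eps\beta d/2\le\eps\Delta_j(Y).\qedhere$$
\end{proof}

\section{Lower Bound with \ntsc}\label{sec:ntsc}

Here we prove Theorem~\ref{thm:ntsc}. We work with compactly supported probability measures, and sample from them at the end. Write $\Sigma(\nu)$ for the covariance of $\nu$. For integers $t\ge0$, let $f_\nu(t)$ be the least expected squared distance to a set of $t+1$ centers. This decreases to $0$ as $t\to\infty$.

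\subsection{Editing a Curve}

Define $(f\ic f')(t)=\min_{0\le u\le t}\,[f(u)+f'(t-u)]$. This operation is associative, and $1$-Lipschitz in each argument in the sup norm. For a multiset $I$ of positive numbers with finite sum, let $f_I(t)$ be $\tot(I)$ minus the $t$ largest elements. Then $f_I\ic f_{I'}=f_{I\cup I'}$. Let $I(\nu)$ be the multiset of drops of the greatest convex minorant of $f_\nu$, so that this minorant is $f_{I(\nu)}$.

\begin{lemma}\label{lem:convexify}
Let $\nu$ have infinite support, and let $I=I(\nu)$. Then $f_\nu\ic f_I=f_{I\cup I}$. Also, $\tot(I)=\operatorname{tr}\Sigma(\nu)$ and $\max I\le\|\Sigma(\nu)\|$.
\end{lemma}
\begin{proof}
Since $f_\nu\ge f_I$, we have $f_\nu\ic f_I\ge f_{I\cup I}$. As $f_\nu$ is positive and tends to $0$, it touches $f_I$ at infinitely many points, including $0$. Between consecutive touching points, $f_I$ is affine; extend it linearly to real arguments. Given $t$, let $u$ be a touching point nearest to $t/2$. Then $0\le u\le t$, and $f_I$ is affine between $u$ and $t-u$. By convexity,
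$$f_\nu(u)+f_I(t-u)=2f_I(t/2)\le f_{I\cup I}(t).$$
The other statements follow from $f_\nu(0)=\operatorname{tr}\Sigma(\nu)$ and the spectral bound $f_\nu(t)\ge f_\nu(0)-t\|\Sigma(\nu)\|$.
\end{proof}

\begin{lemma}\label{lem:insert}
Let $\nu=p\alpha+(1-p)\nu_1$ with $0<p\le1$. Let $F$ be an $\ell$-dimensional subspace, $I$ a multiset as above, and $\eta'>0$. There is a finitely supported probability measure $\xi$ on $F$ with
$$\|\Sigma(\xi)\|\le(\max I+\tot(I)/\ell)/p$$
such that $\nu'=p(\alpha*\xi)+(1-p)\nu_1$ satisfies $\|f_{\nu'}-f_\nu\ic f_I\|_\infty\le\eta'$.
\end{lemma}
\begin{proof}
First let $I=\{a\}$, and fix a unit vector $v\in F$. Let $\xi$ put mass $\theta$ at $z=\sqrt{a/(p\theta)}\,v$ and the rest at $0$. Then $\Sigma(\xi)\preceq(a/p)vv^T$. We show that as $\theta\to0$, uniformly in $t$,
$$f_{\nu'}(t)\to\min\{f_\nu(t)+a,\ f_\nu(t-1)\},\qquad\text{where }f_\nu(-1)=\infty.$$
For the upper bound, either use optimal centers for $\nu$, or spend one center on $z$.

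For the lower bound, take optimal centers for $\nu'$. The mass that was not moved dominates $(1-\theta)\nu$. If all centers have norm at most $|z|^{1/2}$, the moved mass pays $a-o(1)$ and the rest pays at least $(1-\theta)f_\nu(t)$. Otherwise some center has norm above $|z|^{1/2}$. The optimal cost is bounded, so another center has bounded norm. For small $\theta$ the far center therefore serves no point in the support of $\nu$, and the cost is at least $(1-\theta)f_\nu(t-1)$.

For general $I$, discard elements of total at most $\eta'/2$ so that finitely many remain. Assign these greedily to the vectors of an orthonormal basis of $F$. Each vector receives a total of at most $\max I+\tot(I)/\ell$. Apply the first part to the elements one at a time, and note that covariances add under convolution.
\end{proof}

We call this \emph{inserting $I$ into $\alpha$}. Since it is a convolution, it preserves any upper bound on the densities of the one-dimensional marginals of $\alpha$.

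\subsection{The Construction}

We use three standard facts. A log-concave density on the line with variance $h^2$ is at most $1/h$~\cite{LV}. For $N$ samples from a fixed measure on $\R^\ell$, the empirical and true masses of all slabs differ by $O(N^{-1/2})$ in probability. Finally, with probability $1-1/N$, every slab has empirical mass at most $\frac54$ times its true mass plus $O(\ell\log N/N)$. The last two are Vapnik--Chervonenkis bounds; see~\cite{BBL}.

\begin{lemma}\label{lem:sample}
Let $\alpha$ be a measure on $\R^\ell$ whose one-dimensional marginals have density at most $M$, where $M^2\|\Sigma(\alpha)\|\le10$. Then a sample $C$ of $\Theta(n)$ points from $\alpha$ satisfies \ntsc with probability tending to $1$.
\end{lemma}
\begin{proof}
With probability tending to $1$, every slab of width $y$ has empirical mass at most $My+\zeta$, where $\zeta=o(s_0/n)$. Let $v$ be a unit vector, $|T|\ge s_0$ and $u=|T|/|C|$. At most a fraction $(2My+\zeta)/u$ of $T$ lies within $y$ of $\mu(T)$ in direction $v$. Integrating the tail gives
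$$Q_v(T)/|T|\ge(1-\zeta/u)^3\,u^2/(12M^2).$$
Also $Q_v(C)/|C|\le(10+o(1))/M^2$, uniformly in $v$. The lemma follows since $120<125$.
\end{proof}

\begin{claim}\label{cl:decouple}
Suppose a measure consists of groups of mass at least $u$, lying in balls of radius $D/20$ whose midpoints are at least $D$ apart. In any solution of cost less than $uD^2/400$, no center serves two groups.
\end{claim}
\begin{proof}
The cost bound forces a center within $D/10$ of each midpoint. So each point is within $3D/20$ of its center, while points of different groups are at least $18D/20$ apart.
\end{proof}

\begin{lemma}\label{lem:alpha}
Let $q$ be large and $\ell=\lceil4\ln q\rceil$. There are a measure $\alpha$ on $\R^\ell$ and a number $B=O(q^{-3}\log^5q)$ with these properties. All one-dimensional marginals of $\alpha$ have density at most $1$, and $\|\Sigma(\alpha)\|\le3/2$. Further, $I(\alpha)=I^+\cup I^-$, where $I^+$ has $q-1$ elements, each at least $1/(6q)$, while $\max I^-\le B$ and $\tot(I^-)=qB$.
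\end{lemma}
\begin{proof}
Draw $q$ standard Gaussian points in $\R^\ell$. With probability tending to $1$, they are at least $1$ apart (a given pair fails with probability at most $0.53^\ell$), and their covariance has norm $1+o(1)$. Also, every slab of width $y$ holds a fraction at most $(y+h)/2$ of them, where $h=O(\log^2q/q)$. Fix such points. Let $\alpha$ be the equal mixture of uniform measures on cubes centered at them, with variance $h^2$ per coordinate. The cubes have radius $\sqrt{3\ell}\,h=o(1)$.

A marginal of a cube has a log-concave density $\phi\le1/h$, whose level sets are intervals. So the corresponding marginal density of $\alpha$ is at most $\int_0^{1/h}\frac12(|\{\phi>u\}|+h)\,du=1$.

Put $B=\ell h^2/q$. One center per cube costs $qB=o(1/q)$, so Claim~\ref{cl:decouple} applies to optimal solutions with $q+u$ centers. At most $u$ cubes get more than one center. Hence $f_\alpha(q-1+u)\ge(q-u)B$, with equality for $u=0$. With $q-u$ centers, $u\ge1$, at least $u$ cubes have no center closer than $1/2$ to their midpoint. Hence
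$$f_\alpha(q-1-u)\ge u/(5q)\ge qB+u/(6q).$$
These bounds form a convex minorant that touches $f_\alpha$ at $q-1$. The statement about $I(\alpha)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ntsc}]
Apply Lemma~\ref{lem:alpha} with $q=\lceil k/2\rceil$. Let $E=\{1\}$ if $k$ is even, and $E=\emptyset$ otherwise. Then $A=I^+\cup I^+\cup E$ has $k-1$ elements. Put $u=3w_0/2$, $p=1-(k-1)u\ge1/4$ and $\tau=8B$. Let $H$ be uniform on a centered cube in $\R^k$, with variance $\tau$ per coordinate. Let $I_H$ be $I(H)$ scaled by $p$. Both curves will approximate
$$f^*=f_{A\cup I^-\cup I^-\cup I_H\cup I_H}.$$

\emph{One cluster.} Insert $I(\alpha)\cup E\cup I_H\cup I_H$ into $\alpha$, along $\R^\ell$. By Lemmas~\ref{lem:convexify} and~\ref{lem:insert}, the new curve is as close to $f^*$ as we wish. The inserted elements are at most $3/2$ and sum to at most $3\ell/2+2$. So the new covariance has norm at most $5$, and Lemma~\ref{lem:sample} applies with $M=1$.

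\emph{$k$ clusters.} The Haar construction works equally well with masses in place of block sizes. Use it with coefficients $A$ to peel off $k-1$ points of mass $u$, leaving a point of mass $p$. These $k$ points of $\R^{k-1}$ are at least $D=(9qw_0)^{-1/2}$ apart, by \eqref{eq:jump}. Spread the last point into a copy of $H$ in $k$ new coordinates, and call the result $\nu$.

For $t\le k-1$, the proof of Lemma~\ref{lem:haar} gives $f_\nu(t)=f_A(t)+pk\tau$, since $\min A>p\tau$. For $t\ge k-1$, the cost is at most $k\tau=o(1/q)$, while $uD^2=1/(6q)$ and $H$ has radius $o(D)$. So Claim~\ref{cl:decouple} gives $f_\nu(t)=pf_H(t-k+1)$. As $\min A>pf_H(0)$, these formulas say that $f_\nu=f_A\ic(pf_H)$.

Insert $I_H\cup I^-\cup I^-$ into the copy of $H$, along its $k$ coordinates. By Lemma~\ref{lem:convexify}, the new curve is as close to $f^*$ as we wish. The inserted elements are at most $p\tau$ and sum to at most $2pk\tau$. So this component now has covariance of norm at most $4\tau$, and Lemma~\ref{lem:sample} applies with $M=\tau^{-1/2}$.

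\emph{Sampling.} Let $X$ and $Y$ be samples of size $n$ from the two measures, viewed in $\R^{2k-1}$. Constant coordinates do not affect \ntsc. With probability tending to $1$, all clusters satisfy \ntsc and have weight at least $w_0$, and $Y$ has $\sigma_0^2\le5\tau$. Its squared separation is then at least $D^2/(5\tau)=\Omega(k^2/(w_0\log^5k))$.

Finally, $\sqrt{f_\nu(t)}$ is $1$-Lipschitz in $\nu$ for the $2$-Wasserstein distance. So the empirical curves converge uniformly in $t$. Insertions only increase covariances, so both values of $\sigma_0$ are bounded below independently of $\eta'$. Taking $\eta'$ small and then $n$ large gives (c).
\end{proof}

\section{A Matching Rule for Identifying $k$}\label{sec:rule}

\begin{figure}[h]
\centering
\fbox{\parbox{0.85\textwidth}{
Call an integer $j$ with $2\le j\le(n/100)^{1/5}$ an \emph{elbow} if
$$L_{j-1}-U_j>10^7j^b\,(U_j-L_{2j}).$$
Output the largest elbow, or $1$ if there is none.}}
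\caption{The rule of Theorem~\ref{thm:rule}. For exact costs, $L_j=U_j=\Delta_j$.}
\label{fig:rule}
\end{figure}

\paragraph{Analysis}
If $\sigma_0=0$, then $\Delta_j=0$ exactly when $j\ge k$, and the theorem is immediate. So assume $\sigma_0>0$. Write $\mu_i=\mu(C_i)$, $n_i=|C_i|$ and $D=\gamma\sigma_0$. Define
$$W=\sum_i\cost(C_i),\qquad\Lambda_m=\sum_i\lambda_m(C_i),\qquad V_q=\Lambda_1+\cdots+\Lambda_q\le qn\sigma_0^2.$$

Given a set $Z$ of centers, let $c_i\in Z$ be nearest to $\mu_i$, and let $r_i=|c_i-\mu_i|$. Call the other centers \emph{spare}. For $Z_i\subseteq Z$ of size $q$, let $\Pi_i$ project onto the span of $\{c-\mu_i:c\in Z_i\}$. Expanding the square shows that, for $x\in C_i$,
\begin{equation}\label{eq:point}
\dist(x,Z_i)^2\ge|x-\mu_i|^2+r_i^2/2-2|\Pi_i(x-\mu_i)|^2.
\end{equation}
The terms $|\Pi_i(x-\mu_i)|^2$ sum to at most $V_q$ over all points. Taking $Z_i=Z$, any $j$ centers cost at least
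\begin{equation}\label{eq:total}
W-2V_j+\tfrac12\textstyle\sum_in_ir_i^2.
\end{equation}
We have $\Delta_k\le W$. With $k-1$ centers, some $r_i$ is at least $D/2$. Hence for $k\ge2$,
\begin{equation}\label{eq:atk}
\Delta_k-\Delta_{2k}\le4kn\sigma_0^2,\qquad\delta_{k-1}\ge(w_0\gamma^2/8-2k)\,n\sigma_0^2.
\end{equation}

The main work is to rule out an elbow after $k$. Fix $j$ with $k<j\le J$ and an optimal set $Z$ of $j$ centers. Each point is served by a nearest center, with ties fixed arbitrarily. Put $q=j$ if $j\ge2k$, and $q=j-k+1$ otherwise. In both cases $q\le j$, and at least $q/2$ centers are spare. The next three lemmas use only $\gamma^2\ge512k^2/w_0$.

\begin{lemma}\label{lem:structure}
There are sets $Z_i\subseteq Z$ of size $q$, containing $c_i$ and all spare centers, such that $Z_i$ serves all but $n_i/32$ points of $C_i$. Further, $\sum_in_ir_i^2\le16V_q$.
\end{lemma}
\begin{proof}
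By \eqref{eq:total} and $\Delta_j\le W$, we have $\sum n_ir_i^2\le4V_j$. If $j\ge2k$, take $Z_i=Z$ and we are done.

Otherwise $\sum r_i^2\le8k\sigma_0^2/w_0\le D^2/(64k)$. So each $r_i\le D/8$, and the $c_i$ are distinct. Let $Z_i$ consist of $c_i$ and the spare centers. For $i\ne l$, let $E_{li}$ be the points of $C_l$ served by $c_i$. They lie at least $(D-r_i-3r_l)/2\ge D/4$ from $\mu_l$ in the direction of $c_i-c_l$. Thus $|E_{li}|\le16\lambda(C_l)/D^2$, and $\sum_i|E_{li}|\le n_l/32$.

Now compare $Z$ with $M=\{\mu_1,\ldots,\mu_k\}$. Let $z_i=\mu_i+k(c_i-\mu_i)$. Then
$$|x-c_i|^2=(1-\tfrac1k)|x-\mu_i|^2+\tfrac1k|x-z_i|^2-(k-1)r_i^2.$$
Also $\dist(x,M)^2\le(1-\frac1k)|x-\mu_i|^2+\frac1k|x-\mu_l|^2$. With $v$ a unit vector along $z_i-\mu_l$, it follows that for $x\in E_{li}$,
$$\dist(x,M)^2-\dist(x,Z)^2\le\tfrac1k\big(|x-\mu_l|^2-|x-z_i|^2\big)+kr_i^2\le\tfrac1k(v\cdot(x-\mu_l))^2+kr_i^2.$$
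Summed over all the sets $E_{li}$, this is at most $\Lambda_1(1+16k\sum r_i^2/D^2)\le2V_q$.

On the remaining points, \eqref{eq:point} bounds the same difference by a total of $2V_q-\frac14\sum n_ir_i^2$. The sum over all points is nonnegative, because $Z$ is optimal. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:remove}
$\delta_{j-1}\le20V_q/q$.
\end{lemma}
\begin{proof}
Give $x\in C_i$ the charge $|x-c_i|^2-\dist(x,Z_i)^2\ge0$. By \eqref{eq:point} and Lemma~\ref{lem:structure}, the charges total at most $\frac12\sum n_ir_i^2+2V_q\le10V_q$. Deleting a spare center raises the cost by at most the charges of the points it serves. Delete the cheapest of the at least $q/2$ spare centers.
\end{proof}

\begin{lemma}\label{lem:double}
Let $G=\Delta_j-\Delta_{2j}$. Then $\Lambda_m\le2.5\cdot10^5(q/m)^2G$ for $m=1$ under \wntsc, and for all $m\le q$ under \ntsc.
\end{lemma}
\begin{proof}
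Let $S_c$ be the set served by $c\in Z$. Splitting every $S_c$ shows that $G\ge\sum_cg(S_c)$.

Let $v_{il}$ be the unit vector along $\mu_l-\mu_i$. The \emph{core} of $C_i$ consists of its points $x$ that are served by $Z_i$ and have $v_{il}\cdot(x-\mu_i)\le D/4$ for all $l\ne i$. By Lemma~\ref{lem:structure} and Chebyshev's inequality, the core omits at most $2n_i/32$ points. The sets $S_c$ cut it into at most $q$ \emph{pieces}. Discard pieces smaller than $n_i/(32q)$, losing at most $n_i/32$ more points. By \eqref{eq:size}, every remaining piece has at least $2s_0$ points. In each $S_c$, call one largest remaining piece \emph{leading} and the others \emph{minor}.

A minor piece $U'$ and the leading piece of the same $S_c$ lie in different cores, so their means are at least $D/2$ apart. By \eqref{eq:ward} and Claim~\ref{cl:gain}(a),
$$g(S_c)\ge|U'|D^2/16\ge k|U'|\sigma_0^2.$$
So the minor pieces hold at most $G/\sigma_0^2$ points in all. Since $\lambda_m(C_i)\le n_i\sigma_0^2$, the clusters with at least a third of their points in minor pieces contribute at most $3G$ to $\Lambda_m$.

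Any other cluster $C_i$ has at least $n_i/2$ points in leading pieces. Let $G_i$ be the sum of $g(S_c)$ over the sets led by its pieces, so that $\sum_iG_i\le G$. By Claim~\ref{cl:gain}, these pieces contain subsets $T_c$ with
$$|T_c|\ge s_0,\qquad\sum_c|T_c|\ge n_i/4,\qquad\sum_c\lambda(T_c)\le2\pi G_i.$$

We may assume $m\le d$. Arrange the $T_c$ into at most $2q/m$ batches of at most $m$ sets. Consider a batch, with union $T$. The span of the top $m$ eigenvectors of $C_i$ contains a unit vector $v$ along which all means in the batch coincide, as this imposes at most $m-1$ linear conditions. By \ntsc,
$$\sum_{c\text{ in the batch}}\lambda(T_c)\ge Q_v(T)\ge\frac{|T|^3}{125n_i^3}\lambda_m(C_i).$$
For $m=1$, the inequality between the outer terms is just \wntsc. Summing over the batches and using convexity of the cube,
$$2\pi G_i\ge\frac1{4^3}\Big(\frac m{2q}\Big)^2\frac{\lambda_m(C_i)}{125}.$$
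The lemma follows because $64000\pi+3<2.5\cdot10^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Let $k<j\le J$. Under \wntsc, Lemma~\ref{lem:double} gives $V_q\le q\Lambda_1\le2.5\cdot10^5q^3G$. Under \ntsc, summing over $m$ gives $V_q\le5\cdot10^5q^2G$. In either case, Lemma~\ref{lem:remove} yields
$$\Delta_{j-1}-\Delta_j\le10^7j^b(\Delta_j-\Delta_{2j}),$$
so $j$ is not an elbow.

It remains to show that $k$ is an elbow when $k\ge2$. We have $\Delta_k\le W\le dn\sigma_0^2$. By \eqref{eq:atk} and the bound on the widths of the intervals,
\begin{align*}
L_{k-1}-U_k&\ge(1-\eps)\delta_{k-1}-2kn\sigma_0^2-2\eps\Delta_k\ge\big(w_0\gamma^2/16-3(k+\eps d)\big)n\sigma_0^2,\\
U_k-L_{2k}&\le6(k+\eps d)\,n\sigma_0^2.
\end{align*}
Since $10^9/16>6\cdot10^7+3$, the test succeeds at $k$.
\end{proof}

The same estimates show that Theorem~\ref{thm:weak} cannot be extended to include $k=1$.

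\begin{corollary}\label{cor:one}
Suppose the GT satisfies \wntsc and weak separation $\gamma$, with $\gamma^2\ge10^9k^3/w_0$. Then $k=1$ if and only if $\delta_1\le10^6j^2(\Delta_j-\Delta_{2j})$ for all $2\le j\le J$.
\end{corollary}
\begin{proof}
The case $\sigma_0=0$ is immediate. If $k=1$, the spectral bound gives $\delta_1\le\Lambda_1$, and Lemma~\ref{lem:double} applies. If $k\ge2$, the mean of the widest cluster is at least $\gamma\sigma_0$ from any other mean. By \eqref{eq:ward} and Claim~\ref{cl:gain}(a), $\delta_1\ge w_0n\gamma^2\sigma_0^2/4$. The first bound in \eqref{eq:atk} used no separation, so the inequality fails at $j=k$.
\end{proof}

{\small
\begin{thebibliography}{DFK+04}
\bibitem[AST94]{AST} A.~Aggarwal, B.~Schieber and T.~Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. \emph{Discrete Comput. Geom.}, 1994.
\bibitem[BBL05]{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 2005.
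\bibitem[BKK20]{BKK20} C.~Bhattacharyya, R.~Kannan and A.~Kumar. Algorithms for finding $k$ in $k$-means. arXiv:2012.04388.
\bibitem[BKK22]{BKK22} C.~Bhattacharyya, R.~Kannan and A.~Kumar. How many clusters? An algorithmic answer. \emph{SODA}, 2022.
\bibitem[CKM18]{CKM} V.~Cohen-Addad, V.~Kanade and F.~Mallmann-Trenn. Clustering redemption: beyond the impossibility of Kleinberg's axioms. \emph{NeurIPS}, 2018.
\bibitem[DFK+04]{DFKVV} P.~Drineas, A.~Frieze, R.~Kannan, S.~Vempala and V.~Vinay. Clustering large graphs via the singular value decomposition. \emph{Machine Learning}, 2004.
\bibitem[DKLP23]{DKLP} I.~Diakonikolas, D.~Kane, J.~Lee and T.~Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.
\bibitem[GS97]{GS} M.~Girardi and W.~Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. \emph{J. Fourier Anal. Appl.}, 1997.
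\bibitem[KL88]{KL88} W.~Krzanowski and Y.~Lai. A criterion for determining the number of groups in a data set using sum-of-squares clustering. \emph{Biometrics}, 1988.
\bibitem[LV07]{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem[Nes98]{Nes} Y.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 1998.
\bibitem[ORSS12]{ORSS} R.~Ostrovsky, Y.~Rabani, L.~Schulman and C.~Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. \emph{J. ACM}, 2012.
\bibitem[PR26]{PR26} F.~Perez-Reche. The elbow statistic: multiscale clustering statistical significance. arXiv:2603.03235.
\bibitem[Sch22]{Sch} E.~Schubert. Stop using the elbow criterion for $k$-means and how to choose the number of clusters instead. arXiv:2212.12189.
\bibitem[Tro09]{Tropp} J.~Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. \emph{SODA}, 2009.
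\bibitem[TWH01]{TWH} R.~Tibshirani, G.~Walther and T.~Hastie. Estimating the number of clusters in a data set via the gap statistic. \emph{J. R. Stat. Soc. B}, 2001.
\end{thebibliography}
}

\section*{Appendix}
\subsection*{Missing proofs from Section~\ref{sec:prel}}

\begin{proof}[Proof of Claim~\ref{cl:line}]
This is known~\cite{Wu,AST}; we recall the argument. Optimal parts can be taken to be intervals of the sorted data. For consecutive intervals $A,B,C$, formula \eqref{eq:ward} shows that merging $A$ with $B\cup C$ costs at least as much as merging $A$ with $B$. That is,
$$\cost(A\cup B)+\cost(B\cup C)\le\cost(A\cup B\cup C)+\cost(B).$$
Let $0=a_0\le\cdots\le a_{j-1}=n$ and $0=b_0\le\cdots\le b_{j+1}=n$ be optimal cut positions for $j-1$ and $j+1$ parts. Take the least $i\ge0$ with $b_{i+2}\le a_{i+1}$. Then $a_i\le b_{i+1}$. The cuts
$$(a_0,\ldots,a_i,b_{i+2},\ldots,b_{j+1})\quad\text{and}\quad(b_0,\ldots,b_{i+1},a_{i+1},\ldots,a_{j-1})$$
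each give $j$ parts. By the inequality above, $2\Delta_j\le\Delta_{j-1}+\Delta_{j+1}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:gain}]
(a) We may assume $g(U)>0$ and $U\ne S$. The best split of $U$, together with $S\setminus U$, cuts $S$ into three sets and saves some amount $y\ge g(U)$. The saving $y$ is the sum, over the three pairs $A,B$ of these sets, of $(|A|+|B|)/|S|$ times the merging cost \eqref{eq:ward}. These coefficients add up to $2$. So some merge costs at most $y/2$, and the resulting two parts still save at least $y/2$.

(b) Let $\Gamma$ be the Gram matrix of the vectors $x-\mu(U)$ for $x\in U$. A sign vector $z$ splits $U$ into $A,B$. By \eqref{eq:ward}, $z^T\Gamma z$ is $4|A||B|/|U|\le|U|$ times the saving from this split. Hence $z^T\Gamma z\le|U|g(U)$.

We use Grothendieck's inequality for positive semidefinite matrices in its dual form~\cite{Nes,Tropp}: there is a diagonal matrix $\Gamma'\succeq\Gamma$ with
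$$\operatorname{tr}\Gamma'\le\frac\pi2\max_{z\in\{\pm1\}^U}z^T\Gamma z.$$
At least half of its diagonal entries are at most $\pi g(U)$. Let $T$ be the corresponding points. Then $\lambda(T)$ is at most the norm of the principal submatrix of $\Gamma$ on $T$, which is at most $\pi g(U)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:honest}]
Take a partition into at most $k$ parts that satisfies \wntsc. By \eqref{eq:size}, each of the $k-1$ repeated points has at least $s_0$ copies in some part. These copies have $\lambda=0$, so that part contains no other point. The remaining cluster needs one more part.
\end{proof}

\end{document}
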